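\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,array}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dist}{dist}
\title{\bfseries A Short Proof of Exact Omniprediction\\with Few Linear Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An exact omnipredictor is a forecast that, for each loss in a family, leads to decisions at least as good as those of every comparator. Bateni, Hadizadeh, Hajiaghayi, JafariRaviz, and Taherijam~\cite{bateni} proved that $\min\{d,K-1\}$ linear scores and a $\beta$-Lipschitz link give such a forecast for $K$ classes, $d$ features, linear comparators, and the matching losses of $1/\beta$-strongly convex entropies. We give a short proof of their theorem at full strength. Given finitely many entropies and comparators, we average both with the same weights and predict with the resulting generalized linear model. Brouwer's theorem selects the weights, and compactness handles the whole family. No link is fitted and no entropy is smoothed.

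The link obtained in this way is the gradient of a convex function, which answers a question in their paper. Their two binary existence theorems follow from the same certificate.
\end{abstract}

\section{Introduction}
A forecaster often does not know which loss its predictions will be used to minimize. Omniprediction~\cite{gopalan2022} asks for one forecast whose Bayes action, for every loss in a family, competes with the best comparator for that loss. When the comparators are linear, one hopes for a forecast of nearly the same form,
\[
 p(x)=\rho(Wx),
\]
where $W$ is itself a comparator and the link $\rho$ converts scores into probabilities.

For binary labels, Hu, Tian, and Yang~\cite{hty2025} reached error $\varepsilon$ with $O(\varepsilon^{-2})$ such models and asked whether one is enough. Bateni et al.~\cite{bateni} showed that it is, with zero error, and proved a multiclass version. Their proof studies Lipschitz least-squares regression through a series of perturbations of the fitted link. We show that the regression can be removed, because the target losses already supply all the links that are needed.

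\subsection{Main theorems}
\label{sec:theorems}
We state the two binary results first and the main, multiclass result last. All three are due to~\cite{bateni}, except for the final sentence of Theorem~\ref{thm:main}. Throughout, $d\ge0$, $\beta>0$, and vector norms are Euclidean. A function $\Phi$ is \emph{$1/\beta$-strongly convex} if $\Phi(q)-\|q\|^2/(2\beta)$ is convex.

\paragraph{Binary labels and real actions.}
Call $\varphi:[0,1]\to\R$ admissible if it is continuous, $1/\beta$-strongly convex, and differentiable on $(0,1)$. An action $a\in\R$ has loss $\ell_\varphi(a,y)=\max_{q\in[0,1]}\{(q-y)a-\varphi(q)\}$. A forecast $p\in(0,1)$ has loss $L_\varphi(p,y)=-\varphi(p)+\varphi'(p)(p-y)$. A forecast $p\in\{0,1\}$ has loss $-\varphi(p)$ when $y=p$ and $+\infty$ otherwise.

\begin{theorem}[One monotone score]
\label{thm:binary}
Let $(X,Y)\in\R^d\times\{0,1\}$ have $\E\|X\|<\infty$, and let $\mathcal W\subset\R^d$ be nonempty, compact, and convex. For some $w\in\mathcal W$ and some nondecreasing $\beta$-Lipschitz $\rho:\R\to[0,1]$, the forecast $P=\rho(w^\top X)$ satisfies
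\[
 \E L_\varphi(P,Y)\le\inf_{v\in\mathcal W}\E\ell_\varphi(v^\top X,Y)
 \qquad\text{for all admissible }\varphi.
\]
All these losses are integrable, the infimum is finite, and $Y=P$ almost surely on $\{P\in\{0,1\}\}$.
\end{theorem}

\paragraph{Bounded actions.}
Fix $L,R>0$, and put $A=LR$ and $I=[-A,A]$. A continuous nondecreasing $\sigma:I\to[0,1]$ defines the loss $\ell_\sigma(t,y)=\int_0^t\sigma(s)\,ds-yt$. For $q\in[0,1]$, let $k_\sigma(q)$ be any fixed minimizer of $\ell_\sigma(\cdot,q)$ on $I$.

\begin{theorem}[One monotone score for bounded actions]
\label{thm:bounded}
Let $(X,Y)\in\R^d\times[0,1]$ have $\|X\|\le L$ almost surely, and let $\mathcal S$ be a set of such functions $\sigma$ that is compact in the uniform norm. For some $\|w\|\le R$ and some nondecreasing $\rho:\R\to[0,1]$,
\[
 \E\ell_\sigma\big(k_\sigma(\rho(w^\top X)),Y\big)
 \le\inf_{\|v\|\le R}\E\ell_\sigma(v^\top X,Y)
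 \qquad\text{for all }\sigma\in\mathcal S.
\]
\end{theorem}

\paragraph{Multiclass labels.}
For $K\ge2$, let $\Delta_K$ be the probability simplex, with vertices $e_y$, center $u=\mathbf1/K$, and tangent space $H=\mathbf1^\perp$. The family $\mathcal E_\beta$ consists of the continuous $1/\beta$-strongly convex functions on $\Delta_K$ whose restriction to each face is differentiable on its relative interior. An entropy $\Phi\in\mathcal E_\beta$ gives an action $a\in H$ the matching loss
\begin{equation}
 \ell_\Phi(a,y)=\max_{q\in\Delta_K}\{\ip{q-e_y}{a}-\Phi(q)\}.
 \label{eq:matching}
\end{equation}
It gives a forecast $p$ with support $J$ the loss
\[
 L_\Phi(p,y)=
 \begin{cases}
 -\Phi(p)+\ip{\nabla_J\Phi(p)}{p-e_y},&y\in J,\\
 +\infty,&y\notin J,
 \end{cases}
\]
where $\nabla_J$ is the gradient along the face with vertices $\{e_j:j\in J\}$.

\begin{theorem}[Multiclass existence]
\label{thm:main}
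Let $(X,Y)\in\R^d\times[K]$ have $\E\|X\|<\infty$. Let $\mathcal W$ be any nonempty compact convex set of linear maps $\R^d\to H$, for example a closed Frobenius- or operator-norm ball. For some $W\in\mathcal W$ and some $\beta$-Lipschitz $\rho:H\to\Delta_K$, the forecast $P=\rho(WX)$ satisfies
\[
 \E L_\Phi(P,Y)\le\inf_{V\in\mathcal W}\E\ell_\Phi(VX,Y)
 \qquad\text{for all }\Phi\in\mathcal E_\beta.
\]
It depends on at most $\min\{d,K-1\}$ independent linear scores. All these losses are integrable, the infimum is finite, and $\Pr(P_j=0,\,Y=j)=0$ for each $j$. In addition, $\rho-u$ can be taken to be the gradient of a differentiable convex function on $H$.
\end{theorem}

\subsection{Significance and comparison}
\paragraph{A shorter proof.}
The only earlier proof of Theorem~\ref{thm:main} that we know is the original one~\cite[Theorem~1.2 and Appendix~B]{bateni}. It proceeds through six lemmas, most of which establish properties of a least-squares fit. Our forecast instead maximizes a concave function separately at each feature vector, so the inequality we need is its first-order optimality condition. Written with one-sided derivatives, that condition holds on the boundary just as it does in the interior. Both proofs use the Arzel\`a--Ascoli theorem, Fatou's lemma, and Brouwer's theorem. Ours uses only elementary convexity besides (Table~\ref{tab:compare}).

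\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.2\textwidth}>{\raggedright\arraybackslash}p{0.42\textwidth}>{\raggedright\arraybackslash}p{0.31\textwidth}@{}}
\toprule
Step & Bateni et al. & This paper\\
\midrule
Candidate link & Least squares over all Lipschitz maps, with continuity of the fit in $W$ & Link of an averaged entropy\\
Main inequality & Proximal and own-score perturbations, differentiated through simplex projection & Optimality of a maximizer\\
Singular entropies & Moreau envelopes, trimming, and facewise limits of gradients & No separate step\\
Excluded labels & Derivative of projection onto a trimmed simplex & Test with a square root\\
Fixed point & On the coefficient set & On the averaging weights\\
\bottomrule
\end{tabular}
\caption{The steps in the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
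\end{table}

\paragraph{A convex-gradient link.}
A least-squares fit over all Lipschitz maps need not be a gradient. Bateni et al.\ obtain a convex-gradient link under their Dirichlet condition on the features, and they ask whether one always exists. The last sentence of Theorem~\ref{thm:main} gives a positive answer. Thus a single generalized linear model is an exact omnipredictor.

\paragraph{Scope.}
We treat the existence theorems only. The lower bounds and sample bounds of~\cite{bateni} are separate results, and their learners make further use of least squares. Our argument gives no algorithm.

\subsection{Related work}
\paragraph{Certificates for omniprediction.}
The quantity we control is the \emph{omnigap} of Hu, Tian, and Yang~\cite{hty2025}, a one-sided form of loss outcome indistinguishability~\cite{gopalan2023}. We write it with directional derivatives. The inequalities in~\cite{bateni} also add up to a nonpositive omnigap, so what is new here is the way this certificate is obtained. Our proof of Theorem~\ref{thm:bounded} adapts their case distinction and their treatment of endpoint scores. Recent sample bounds for deterministic and multiclass omniprediction~\cite{noarov2026,hty2026,rivkin2026} do not require the forecast to factor through one linear comparator.

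\paragraph{Mixtures of tests.}
Choosing a forecast that passes a weighted average of tests for every outcome is the method of defensive forecasting~\cite{vovk2005,chernov2009}. Online omnipredictors use it with weights that change from round to round~\cite{okoroafor2025,hty2026,farina2026}. We observe that, for matching losses and linear comparators, the response to an average is one generalized linear model, and that for finitely many tests one set of weights suffices. When all entropies coincide and the forecasts are interior, this response is the quasi-arithmetic pool of Neyman and Roughgarden~\cite{neyman2023}.

\paragraph{The fixed-point step.}
We choose the weights by the lemma of Knaster, Kuratowski, and Mazurkiewicz~\cite{kkm1929}, and we include its standard derivation from Brouwer's theorem. Combining it with the finite intersection property is the argument of Fan~\cite{fan1961}. Gale~\cite{gale1955} used the lemma in a similar way to find equilibrium prices.

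\paragraph{Organization.}
Sections~\ref{sec:model} and~\ref{sec:proof} contain the complete proof of the multiclass theorem as stated in~\cite{bateni}. Appendix~\ref{app:gradient} adds the gradient property, and Appendix~\ref{app:binary} derives the binary theorems.

\section{Model, Links, and Tests}
\label{sec:model}
One model covers all three theorems. Let $C\subset\R^m$ be compact and convex, and let $(X,Z)\in\R^d\times C$ have $\E\|X\|<\infty$. Let $\mathcal W$ be a nonempty compact convex set of $m\times d$ matrices. Write $\mathcal F$ for the convex set of all continuous $1/\beta$-strongly convex functions $C\to\R$. The main example is $C=\Delta_K$ and $Z=e_Y$.

\paragraph{Links.}
Each $\Phi\in\mathcal F$ has the link
\[
 \rho_\Phi(a)=\argmax_{q\in C}\{\ip qa-\Phi(q)\},\qquad a\in\R^m.
\]
By strong convexity, the objective at $q$ is below its maximum by at least $\|q-\rho_\Phi(a)\|^2/(2\beta)$. Take $q=\rho_\Phi(b)$, exchange $a$ and $b$, and add. For $\rho=\rho_\Phi$ this gives
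\begin{equation}
 \|\rho(a)-\rho(b)\|^2\le\beta\ip{\rho(a)-\rho(b)}{a-b}.
 \label{eq:link}
\end{equation}
Let $\mathcal R$ be the closure of $\{\rho_\Phi:\Phi\in\mathcal F\}$ under locally uniform convergence. Its members take values in $C$ and satisfy~\eqref{eq:link}, so they are $\beta$-Lipschitz. By the Arzel\`a--Ascoli theorem, $\mathcal R$ is a compact metrizable space.

\paragraph{Tests.}
For $p,z\in C$, the one-sided derivative of the same objective at $p$ toward $z$ is
\begin{equation}
 D_\Phi(a,p,z)=\ip{z-p}{a}
   +\lim_{t\downarrow0}\frac{\Phi(p)-\Phi(p+t(z-p))}{t}
   \ \in(-\infty,+\infty].
 \label{eq:gap}
\end{equation}
Convexity makes the quotient nonincreasing in $t$, so the limit exists and equals the supremum over $t\in(0,1]$. Three facts follow.
\begin{enumerate}
\item[(a)] As a supremum of continuous functions, $D_\Phi$ is lower semicontinuous, and hence Borel. Taking $t=1$ gives $D_\Phi(a,p,z)\ge-c_\Phi(1+\|a\|)$ for a finite constant $c_\Phi$.
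\item[(b)] As a limit of expressions linear in $(\Phi,a)$, it preserves convex combinations of pairs $(\Phi,a)$ with positive weights.
\item[(c)] If $p=\rho_\Phi(a)$, then $D_\Phi(a,p,z)\le0$ for every $z\in C$, because $p$ is the maximizer.
\end{enumerate}
A \emph{test} is a pair $(\Phi,V)\in\mathcal F\times\mathcal W$, and a \emph{model} is a pair $(W,\rho)\in\mathcal W\times\mathcal R$. The model \emph{passes} the test if
\begin{equation}
 \E D_\Phi\big(VX,\rho(WX),Z\big)\le0.
 \label{eq:pass}
\end{equation}
By~(a), the integrand has an integrable lower bound that does not depend on the model. The expectation is therefore defined, and the integrand is integrable whenever the test is passed.

\section{Our Approach and the Proof}
\label{sec:proof}
By~(c), the test $(\Phi,V)$ is passed by its own model $(V,\rho_\Phi)$, whatever the labels are. By~(b), an average of tests is again a test. These two facts produce a model that passes all tests together.

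\subsection{The certificate: one model, all tests}
\begin{proposition}
\label{prop:certificate}
Some model passes every test.
\end{proposition}

\begin{proof}
\textbf{Reduce to finitely many tests.}
If $(W_n,\rho_n)\to(W,\rho)$, then $\rho_n(W_nX)\to\rho(WX)$ pointwise. By~(a) and Fatou's lemma, the models that pass a given test form a closed subset of the compact space $\mathcal W\times\mathcal R$. It therefore suffices to pass any finite list of tests $(\Phi_1,V_1),\dots,(\Phi_N,V_N)$.

\medskip\noindent\textbf{Average the tests.}
For $\lambda\in\Delta_N$, put
\[
 \Phi_\lambda=\sum_i\lambda_i\Phi_i\in\mathcal F,\qquad
 V_\lambda=\sum_i\lambda_iV_i\in\mathcal W,\qquad
 P_\lambda=\rho_{\Phi_\lambda}(V_\lambda X).
\]
The point $\rho_{\Phi_\lambda}(a)$ is the unique maximizer of a jointly continuous objective over a compact set, so it is continuous in $(\lambda,a)$. Hence the model $(V_\lambda,\rho_{\Phi_\lambda})$ is continuous in $\lambda$, and the set $S_i$ of those $\lambda$ for which it passes test $i$ is closed. By~(b) and~(c), pointwise,
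\begin{equation}
 \sum_{i:\lambda_i>0}\lambda_i\,D_{\Phi_i}(V_iX,P_\lambda,Z)
 =D_{\Phi_\lambda}(V_\lambda X,P_\lambda,Z)\le0.
 \label{eq:average}
\end{equation}
Some term on the left must have nonpositive expectation. Thus
\begin{equation}
 \text{every $\lambda\in\Delta_N$ lies in $S_i$ for some $i$ with $\lambda_i>0$.}
 \label{eq:cover}
\end{equation}
In particular, $S_i$ contains the $i$th vertex and is nonempty.

\medskip\noindent\textbf{Choose the weights.}
Suppose that the closed sets $S_i$ have no common point. Then
\[
 \lambda\longmapsto
 \left(\frac{\dist(\lambda,S_i)}{\sum_j\dist(\lambda,S_j)}\right)_{i=1}^N
\]
maps $\Delta_N$ continuously into itself, so it has a fixed point $\lambda$ by Brouwer's theorem. At that point $\lambda_i>0$ implies $\lambda\notin S_i$, contrary to~\eqref{eq:cover}. Hence some $\lambda$ lies in every $S_i$, and its model passes all $N$ tests.
\end{proof}

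\subsection{From the certificate to the losses}
\label{sec:losses}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:certificate} with $C=\Delta_K$ and $Z=e_Y$. Restrict the resulting link to $H$ and put $P=\rho(WX)$. The link is $\beta$-Lipschitz, and $W:\R^d\to H$ has rank at most $\min\{d,K-1\}$.

First use the test entropy $\Phi(q)=\|q\|^2/(2\beta)-\sqrt{q_j}$ with any $V\in\mathcal W$. When $p_j=0$ and $z=e_j$, the quotient in~\eqref{eq:gap} is $t^{-1/2}+O(1)$, so $D_\Phi=+\infty$. Since the test is passed, $\Pr(P_j=0,\,Y=j)=0$.

Now fix $\Phi\in\mathcal E_\beta$ and $V\in\mathcal W$. Almost surely $Y$ belongs to the support $J$ of $P$. The segment from $P$ to $e_Y$ then stays in the face indexed by $J$, and the limit in~\eqref{eq:gap} is $\ip{\nabla_J\Phi(P)}{P-e_Y}$. Therefore
\begin{align}
 L_\Phi(P,Y)&=D_\Phi(VX,P,e_Y)+\ip{P-e_Y}{VX}-\Phi(P)\notag\\
 &\le D_\Phi(VX,P,e_Y)+\ell_\Phi(VX,Y),
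 \label{eq:loss}
\end{align}
by taking $q=P$ in~\eqref{eq:matching}. The first line shows that $L_\Phi(P,Y)$ is integrable. The bounds $-\Phi(e_y)\le\ell_\Phi(a,y)\le\sqrt2\|a\|+\max|\Phi|$ show that the comparator losses are integrable and that their risks have a finite infimum. Taking expectations in~\eqref{eq:loss} and using~\eqref{eq:pass} proves the comparison. The additional gradient property holds for every link in $\mathcal R$ (Appendix~\ref{app:gradient}).
\end{proof}

\section{Further Questions}
Can approximate averaging weights be found in polynomial time, or is this fixed-point problem PPAD-hard? The link can now be sought among convex gradients, a smaller class than all Lipschitz maps. Does this lower the sample exponent of~\cite{bateni} for $K\ge4$?

\medskip
\noindent\textbf{AI Use Statement.}\quad
This paper was produced by an AI model. Its proofs have not been refereed or checked in a proof assistant.

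\appendix
\section{The link is a convex gradient}
\label{app:gradient}
Let $\rho\in\mathcal R$ be the limit of links $\rho_{\Phi_n}$. Put $G_n(a)=\max_{q\in C}\{\ip qa-\Phi_n(q)\}+\min_C\Phi_n$. These convex functions vanish at zero and have the common Lipschitz bound $\max_{q\in C}\|q\|$. A subsequence therefore converges pointwise to a convex function $G$. The inequality $G_n(b)\ge G_n(a)+\ip{\rho_{\Phi_n}(a)}{b-a}$ passes to the limit. Using it for both orders of $a$ and $b$ gives
\[
 0\le G(b)-G(a)-\ip{\rho(a)}{b-a}
  \le\ip{\rho(b)-\rho(a)}{b-a}\le\beta\|b-a\|^2.
\]
Thus $G$ is differentiable and $\nabla G=\rho$. When $C=\Delta_K$, the gradient of $G|_H$ is the orthogonal projection of $\rho$ onto $H$, namely $\rho-u$. This proves the last sentence of Theorem~\ref{thm:main}.

\section{Binary monotone existence}
\label{app:binary}
Take $C=[0,1]$ and $Z=Y$. By~\eqref{eq:link}, every link in $\mathcal R$ is now nondecreasing.

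\subsection{Proof for real actions}
\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Let $P=\rho(w^\top X)$ come from Proposition~\ref{prop:certificate}. The entropy $q^2/(2\beta)-\sqrt q-\sqrt{1-q}$ makes~\eqref{eq:gap} infinite at $(p,z)=(0,1)$ and $(1,0)$. Hence, almost surely, either $0<P<1$ or $P=Y$. In both cases the limit in~\eqref{eq:gap} for an admissible $\varphi$ equals $L_\varphi(P,Y)+\varphi(P)$. So~\eqref{eq:loss} holds with $Y$ in place of $e_Y$, and we conclude as in Section~\ref{sec:losses}.
\end{proof}

\subsection{Proof for bounded actions}
We let the slope bound grow. As in~\cite{bateni}, either some finite slope already gives the exact comparison, or we can identify a one-score limit.

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Put $h_\sigma(q,t)=\ell_\sigma(t,q)-\min_{s\in I}\ell_\sigma(s,q)$. This function is nonnegative and jointly continuous in $(\sigma,q,t)$. Suppose a forecast $P\in[0,1]$ satisfies
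\begin{equation}
 \E\big[(P-Y)(f(P)-v^\top X)\big]\le\varepsilon
 \label{eq:scalar}
\end{equation}
for all $\|v\|\le R$ and all continuous nondecreasing $f:[0,1]\to\R$. Adding the optimality inequalities at $q$ and $q'$ gives $(q-q')(k_\sigma(q)-k_\sigma(q'))\ge0$, so $k_\sigma$ is nondecreasing. Interpolate it linearly on nested finite sets that contain $0$ and $1$ and whose union is dense and includes its countably many discontinuities. The interpolants are nondecreasing and converge boundedly to $k_\sigma$ at every point, so~\eqref{eq:scalar} also holds for $f=k_\sigma$. Since $\ell_\sigma(t,Y)=\ell_\sigma(t,P)+(P-Y)t$, we obtain
\begin{equation}
 \E\ell_\sigma(k_\sigma(P),Y)-\E\ell_\sigma(v^\top X,Y)
 \le\varepsilon-\E h_\sigma(P,v^\top X).
 \label{eq:slack}
\end{equation}

Apply Proposition~\ref{prop:certificate} to the radius-$R$ ball with $\beta=n$, obtaining a monotone one-score forecast $P_n=p_n(X)$. For $\Phi(q)=\int_0^qf(s)\,ds+q^2/(2n)$ we have
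\[
 D_\Phi(a,p,y)=(p-y)(f(p)-a)+p(p-y)/n.
\]
Thus $P_n$ satisfies~\eqref{eq:scalar} with $\varepsilon=1/n$. If some $P_n$ meets the conclusion of the theorem, we are done.

Otherwise,~\eqref{eq:slack} gives $\sigma_n\in\mathcal S$ and $\|v_n\|\le R$ with $\E h_{\sigma_n}(P_n,v_n^\top X)<1/n$ for every $n$. Pass to a subsequence on which $\sigma_n\to\tau\in\mathcal S$, $v_n\to w$, and $h_{\sigma_n}(P_n,v_n^\top X)\to0$ almost surely. In the radius-$L$ ball, the equation $w^\top x=\pm A$ can hold only at $x_\pm=\pm(L/R)w$. Pass to a further subsequence on which $p_n(x_\pm)\to c_\pm$.

For almost every $x$ under the law of $X$, each limit point $q$ of $p_n(x)$ has $h_\tau(q,w^\top x)=0$. That is, $t=w^\top x$ minimizes $\ell_\tau(\cdot,q)$ on $I$. This forces $q=\tau(t)$ if $|t|<A$, $q\ge\tau(A)$ if $t=A$, and $q\le\tau(-A)$ if $t=-A$. Hence $P_n\to\rho(w^\top X)$ almost surely for the nondecreasing link
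\[
 \rho(t)=
 \begin{cases}
 \min\{c_-,\tau(-A)\},&t\le-A,\\
 \tau(t),&|t|<A,\\
 \max\{c_+,\tau(A)\},&t\ge A.
 \end{cases}
\]
By dominated convergence, $\rho(w^\top X)$ satisfies~\eqref{eq:scalar} with $\varepsilon=0$ for every continuous nondecreasing $f$. Inequality~\eqref{eq:slack} then gives the theorem.
\end{proof}

\end{document}
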